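\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tlh}{\tilde h}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof for Private Query Release with Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bassily, Cheu, Moran, Nikolov, Ullman and Wu showed that a query class of VC-dimension $d$ and dual VC-dimension $p$ can be privately answered to error $\alpha$ from about $d/\alpha$ public samples and $\sqrt p\,d^{3/2}/\alpha^2$ private samples. Their proof invokes a covering lemma and the guarantees of Private Multiplicative Weights.

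We give a short, direct proof with the same dependence on every parameter. It uses only the Sauer--Shelah lemma and elementary probability. The algorithm repeatedly draws one point and one query from exponential weights, and it updates the query weights $p$ times more slowly than the point weights. Accuracy follows from the expectation of a single product. Privacy follows from the convexity of a single function of one real variable. No regret bound, guarantee for private selection, or composition theorem is needed.
\end{abstract}

\section{Introduction}

In private query release we are given a class $\cH$ of functions $h:\cX\to\{\pm1\}$ and samples from an unknown distribution $\bD$ on $\cX$. We must estimate all the means $\E_{x\sim\bD}h(x)$ to within $\alpha$, subject to differential privacy \cite{DMNS06}. Without privacy, about $d/\alpha^2$ samples are necessary and sufficient, where $d$ is the VC-dimension of $\cH$. With privacy, even thresholds on the real line cannot be released \cite{BNSV15}.

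Bassily et al.~\cite{BCMNUW20} showed that a small public sample removes this obstacle. In their model of \emph{Public-data-Assisted Private (PAP)} query release, the algorithm receives a second sample from $\bD$ that it need not protect. Their main theorem says that about $d/\alpha$ public samples and $\sqrt p\,d^{3/2}/\alpha^2$ private samples always suffice, where $p$ is the dual VC-dimension. They also prove two lower bounds, which we do not revisit.

Their proof is a reduction to a finite problem, and most of the work lies in two results that it quotes. One is the covering lemma of Alon, Bassily and Moran \cite{ABM19}. The other is the analysis of Private Multiplicative Weights (PMW) \cite{HR10,DR14}, which combines a mistake bound, the sparse vector technique, Laplace measurements and advanced composition \cite{DRV10}. In this work we prove the theorem without quoting either.

\subsection{Our results}

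Let $L=\Theta(d\log(2/\alpha)+\log(2/\beta))$, where $\beta$ is the allowed probability of failure.

\begin{enumerate}[leftmargin=*]
\item \textbf{The upper bound at full strength:} We give an $(\eps,\delta)$-private algorithm that uses $O(L/\alpha)$ public samples and $O\big(L^{3/2}\sqrt{p\log(2/\delta)}/(\eps\alpha^2)\big)$ private samples (Theorem~\ref{thm:upper}). These are the bounds of \cite{BCMNUW20}, including the logarithms, and our constants are explicit.

\item \textbf{An elementary analysis:} The proof consists of three independent lemmas, each a single computation, followed by a substitution of parameters. The only result that we use without proof, apart from basic probability, is the Sauer--Shelah lemma.
\end{enumerate}

\subsection{Techniques}

\paragraph{The public sample:} We keep the first step of \cite{BCMNUW20}, which passes to a finite set $F$ of representative queries and a finite set $Z$ of representative points. To justify it we need only that queries which agree on the public sample have close means. We prove this with a product whose mean under random swaps with a ghost sample is exactly one, so no tail estimate is required.

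\paragraph{Accuracy:} The algorithm keeps weights on $Z$, with total $U$, and weights on $F$, with total $W$. In each round it draws a point and a query, and uses each to reweight the other side. The step size is $\eta$ for points and $\eta/p$ for queries. In expectation, a round multiplies $U$ by $\E e^{\eta Y}$ and $W$ by $\E e^{-\eta Y/p}$, for the \emph{same} random variable $Y$. The first-order terms therefore cancel in the product $U^{1/p}W$. This product starts small, because the $p$-th root undoes the exponent in the dual Sauer--Shelah bound on $|Z|$. At the end it is at least exponential in the error.

\paragraph{Privacy:} The private data enters only through its vector $a$ of empirical answers, and the algorithm makes sense for any real vector. Given neighboring vectors $a'$ and $a$, we continue the line from $a'$ through $a$ to a third vector $a''$. Along this line, the log-probability of any run $\omega$ is convex up to a small quadratic. This gives the pointwise inequality
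\[
\Pr\nolimits_{a}[\omega]\le e^{\eps}\Pr\nolimits_{a'}[\omega]+\delta\Pr\nolimits_{a''}[\omega],
\]
and summing over $\omega$ gives differential privacy.

\subsection{Other related work}

The shortest earlier route to the theorem that we know keeps the reduction and the covering lemma, and replaces PMW by the variant of MWEM \cite{HLM12} that selects queries but takes no measurements. Fitzsimons \cite[Section~3]{Fit26} gives a recent account of that variant. Its accuracy proof combines the regret bound for Hedge, a tail bound for the exponential mechanism \cite{MT07}, and an averaging step. Lemma~\ref{lem:acc} replaces all three. Its privacy proof bounds the R\'enyi divergence of one round and composes adaptively, after which one converts to $(\eps,\delta)$-privacy \cite{BS16}. Lemma~\ref{lem:priv} replaces these three steps.

Our algorithm belongs to a known family. Solving a game by sampling from exponential weights, and analyzing the expected total weight, is due to Grigoriadis and Khachiyan \cite{GK95}. Different step sizes for the two players appear, without privacy, in Nemirovski et al.~\cite{NJLS09}. Hsu, Roth and Ullman \cite{HRU13} cast query release as a game in which both players sample, and observed that the sampling itself provides privacy. Gonz\'alez, Guzm\'an and Paquette \cite{GGP24} extended this to saddle-point problems. These two papers have other goals, and they use a common step size, regret bounds and composition. In our setting, \cite[Theorem~3.1]{HRU13} and \cite[Theorem~4.1]{GGP24} give private sample sizes growing like $p$ and $p^{3/2}$, respectively, in place of $\sqrt p$.

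The use of Hoeffding's lemma for the privacy loss of the exponential mechanism is explained in \cite{RS21}. Fitzsimons \cite[Lemma~5.1]{Fit26} treats the log-likelihood of a fixed run as a function of the answer vector, including vectors that come from no data set, as part of a utility analysis. We take the same viewpoint to prove privacy. Choosing one query per public labeling goes back to \cite{BNS13,ABM19}. Lemma~\ref{lem:pub} is a form of the $\eps$-net theorem \cite{HW87}, proved by the double sampling of \cite{VC71}; see \cite{Cat04} for exponential-moment versions of that method. Our contribution is the analysis, chiefly the potential $U^{1/p}W$ and the three-point privacy inequality.

\section{Preliminaries}

Logarithms are natural. For a function $f$ on $\cX$, a distribution $\bD$ and a tuple $\vec x\in\cX^n$, we write $f(\bD)=\E_{x\sim\bD}f(x)$ and $f(\vec x)=\frac1n\sum_i f(x_i)$. As usual in VC theory, we assume that suprema over $\cH$ and choices of representatives are measurable.

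\subsection{Tools from learning theory}

The \emph{VC-dimension} $d$ of $\cH\subseteq\{\pm1\}^{\cX}$ is the largest number of points on which $\cH$ realizes all labelings. The \emph{dual VC-dimension} $p$ is the VC-dimension of the dual class $\{h\mapsto h(x):x\in\cX\}$. If $p=0$, every query is constant and no data is needed, so we assume $p\ge1$.

\begin{fact}[Sauer--Shelah \cite{Sau72,She72}]\label{fact:sauer}
A class of VC-dimension $d$ realizes at most $\sum_{i\le d}\binom ki$ labelings of any $k$ points.
\end{fact}

This sum is at most $(k+1)^d$. For any $0<\theta\le1$, it is also at most $\theta^{-d}\sum_i\binom ki\theta^i\le\theta^{-d}e^{\theta k}$.

\begin{fact}[Hoeffding \cite{Hoe63}]\label{fact:hoeff}
If $|Y|\le b$, then $\psi(s)=\log\E e^{sY}$ satisfies $\psi''\le b^2$ on $\mathbb R$. Consequently $\E e^{sY}\le\exp(s\E Y+s^2b^2/2)$ for all real $s$.
\end{fact}

Indeed, $\psi''(s)$ is the variance of $Y$ when its law is reweighted by $e^{sY}$, and the second claim is Taylor's theorem. By Markov's inequality, it follows that for $f:\cX\to\{\pm1\}$, $\vec x\sim\bD^n$ and $u>0$,
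\begin{equation}\label{eq:hoeff}
\Pr[f(\vec x)-f(\bD)>u]\le e^{-nu^2/2}.
\end{equation}

\subsection{The Model: PAP Query Release}

\begin{defn}[Differential privacy \cite{DMNS06,DR14}]
An algorithm $A$ on $\cX^n$ is $(\eps,\delta)$-differentially private if $\Pr[A(\vec x)\in S]\le e^\eps\Pr[A(\vec x\,')\in S]+\delta$ for every event $S$ and all $\vec x,\vec x\,'$ that differ in one entry.
\end{defn}

\begin{defn}[PAP query release \cite{BCMNUW20}]
Let $\cA$ map a private sample $\vec x\in\cX^n$ and a public sample $\vec w\in\cX^m$ to a random function $G:\cH\to[-1,1]$. It is an $(\alpha,\beta,\eps,\delta)$ PAP query-release algorithm for $\cH$ if:
\begin{enumerate}
\item for every $\bD$ and independent $\vec x\sim\bD^n$, $\vec w\sim\bD^m$, we have $\sup_{h\in\cH}|G(h)-h(\bD)|\le\alpha$ with probability at least $1-\beta$;
\item for every fixed $\vec w$, the map $\vec x\mapsto\cA(\vec x,\vec w)$ is $(\eps,\delta)$-differentially private.
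\end{enumerate}
\end{defn}

\section{A Sampling Algorithm for Classes of Finite VC-Dimension}

Algorithm~\ref{alg} builds a synthetic data set $\vec z$ one point at a time. A query gains weight when the synthetic points underestimate it, and a point gains weight when the sampled queries are positive on it. The parameters are
\[
L=4d\log\frac{80}\alpha+2\log\frac7\beta,\qquad
\eta=\frac\alpha{32},\qquad
T=\Big\lceil\frac{256\,pL}{\alpha^2}\Big\rceil,\qquad
\lambda=\frac{\eta T}p.
\]

\begin{algorithm}[ht]
\caption{PAP query release by sampling points and queries}\label{alg}
\textbf{Input:} Private sample $\vec x\in\cX^n$; public sample $\vec w\in\cX^m$; query class $\cH$.
\begin{enumerate}[leftmargin=*]
\item For each labeling of $w_1,\dots,w_m$ realized by $\cH$, fix one representative query in $\cH$. Let $\tlh$ be the representative that agrees with $h$ on these points, and let $F=\{\tlh,-\tlh:h\in\cH\}$.
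\item Let $Z\subseteq\cX$ contain one point for each value of the vector $(f(x))_{f\in F}$, $x\in\cX$.
\item Set $a(f)=f(\vec x)$ for $f\in F$.
\item\label{step:loop} For $t=1,\dots,T$, draw $z_t\in Z$ and $f_t\in F$ independently from the distributions
\[
\mu_t(z)\propto\exp\Big(\eta\sum_{j<t}f_j(z)\Big),\qquad
q_t(f)\propto\exp\Big(\frac\eta p\sum_{j<t}\big(a(f)-f(z_j)\big)\Big).
\]
\end{enumerate}
\textbf{Output:} The function $G(h)=\tlh(\vec z)$, where $\vec z=(z_1,\dots,z_T)$.
\end{algorithm}

\begin{thm}[Upper Bound]\label{thm:upper}
Let $\cH$ have VC-dimension $d$ and dual VC-dimension $p$. Let $\alpha,\beta,\delta\in(0,1)$ and $\eps\in(0,1]$. Algorithm~\ref{alg} is an $(\alpha,\beta,\eps,\delta)$ PAP query-release algorithm for $\cH$ when
\[
m=\Big\lceil\frac{9L}\alpha\Big\rceil
\qquad\text{and}\qquad
n\ge\frac{400\,L^{3/2}\sqrt{p\log(2/\delta)}}{\eps\,\alpha^2}.
\]
\end{thm}

\paragraph{Remark:} With the usual convention that $\alpha,\beta,\delta$ are bounded away from $1$, we have $L=O(d\log(1/\alpha)+\log(1/\beta))$ and $\log(2/\delta)=O(\log(1/\delta))$. Both bounds are then exactly those of \cite[Section~3]{BCMNUW20}.

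\medskip
The proof uses three lemmas. In what follows, $K=\sum_{i\le d}\binom{2m}i$.

\begin{lem}[The public sample]\label{lem:pub}
Call $\vec w$ \emph{bad} if some $h,h'\in\cH$ agree on $w_1,\dots,w_m$ but have $h(\bD)-h'(\bD)>\alpha/2$. Then $\vec w\sim\bD^m$ is bad with probability at most $K^2(1+\alpha/8)^{-m}$.
\end{lem}

\begin{proof}
Let $\vec w\,'$ be an independent copy of $\vec w$. Let $g$ range over the functions $(h-h')/4$ with $h,h'\in\cH$, and put
\[
M=\max_g\prod_{i=1}^m\big(1+g(w_i')-g(w_i)\big).
\]
All factors are nonnegative, since $|g|\le1/2$. If $\vec w$ is bad, then some $g$ vanishes at every $w_i$ and has $g(\bD)>\alpha/8$, so $\E[M\mid\vec w]\ge(1+\alpha/8)^m$. It therefore suffices to show $\E M\le K^2$.

Swap each pair $(w_i,w_i')$ independently with probability $1/2$. This preserves the joint law of the samples. Once the $2m$ points are fixed, $g$ has at most $K^2$ restrictions to them, by Fact~\ref{fact:sauer}. For each restriction the product has the form $\prod_i(1\pm c_i)$ with independent uniform signs, so its mean is $1$. Bounding the maximum by the sum gives $\E M\le K^2$.
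\end{proof}

\begin{lem}[Accuracy on the private sample]\label{lem:acc}
For all fixed $\vec x$ and $\vec w$, the error $\Delta=\max_{f\in F}|f(\vec x)-f(\vec z)|$ satisfies
\[
\E e^{\lambda\Delta}\le|Z|^{1/p}\,|F|\,e^{4\eta\lambda}.
\]
\end{lem}

\begin{proof}
Let $Y(f,z)=f(z)-a(f)\in[-2,2]$, and define
\[
U_t=\sum_{z\in Z}\exp\Big(\eta\sum_{j\le t}Y(f_j,z)\Big),\qquad
W_t=\sum_{f\in F}\exp\Big(-\frac\eta p\sum_{j\le t}Y(f,z_j)\Big).
\]
Condition on the first $t-1$ rounds. The distributions $\mu_t$ and $q_t$ are proportional to the terms of $U_{t-1}$ and $W_{t-1}$, so
\[
\frac{U_t}{U_{t-1}}=\E_{z\sim\mu_t}e^{\eta Y(f_t,z)},\qquad
\frac{W_t}{W_{t-1}}=\E_{f\sim q_t}e^{-\eta Y(f,z_t)/p}.
\]
The first ratio depends only on $f_t$ and the second only on $z_t$, so they are independent. Write $Y_t=Y(f_t,z_t)$. By Jensen's inequality and Fact~\ref{fact:hoeff},
\begin{align*}
\E\Big[\Big(\frac{U_t}{U_{t-1}}\Big)^{1/p}\frac{W_t}{W_{t-1}}\Big]
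&\le\big(\E e^{\eta Y_t}\big)^{1/p}\,\E e^{-\eta Y_t/p}\\
&\le\exp\Big(\frac\eta p\E Y_t+\frac{2\eta^2}p-\frac\eta p\E Y_t+\frac{2\eta^2}{p^2}\Big)\le e^{4\eta^2/p}.
\end{align*}
Since $U_0=|Z|$ and $W_0=|F|$, we obtain $\E[U_T^{1/p}W_T]\le|Z|^{1/p}|F|\,e^{4\eta\lambda}$.

Finally, $W_T\ge e^{\lambda\Delta}$, because its terms are $e^{\lambda(f(\vec x)-f(\vec z))}$ and $F=-F$. Also $U_T\ge1$: the function $\sum_{j\le T}Y(f_j,\cdot)$ averages to zero over $x_1,\dots,x_n$, so it is nonnegative at some $x_i$, and hence at the point of $Z$ that represents $x_i$.
\end{proof}

\begin{lem}[Privacy]\label{lem:priv}
If $n\ge2\lambda\sqrt{T(\eps+2\log(1/\delta))}/\eps$, then for every fixed $\vec w$, Algorithm~\ref{alg} is $(\eps,\delta)$-differentially private in $\vec x$.
\end{lem}

\begin{proof}
Put $\sigma^2=T(2\lambda/n)^2$ and $r=2\log(1/\delta)/\eps$. The hypothesis says that $\sigma^2(r+1)\le\eps$.

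The sets $F$ and $Z$ depend only on $\vec w$. Let $\vec x,\vec x\,'$ differ in one entry, let $a,a'$ be their answer vectors, and let $v=a-a'$, so that $|v(f)|\le2/n$. For real $s$, let $P_s$ be the law of the run $\omega=(z_t,f_t)_{t\le T}$ when Step~\ref{step:loop} uses $a+sv$ in place of $a$. Thus $P_0$ is the law on input $\vec x$, and $P_{-1}$ is the law on input $\vec x\,'$.

Fix $\omega$, and let $q_t$ be the query distributions along this run when $s=0$. Replacing $a$ by $a+sv$ leaves $\mu_t$ unchanged and reweights $q_t(f)$ by $e^{s\lambda_tv(f)}$, where $\lambda_t=\eta(t-1)/p\le\lambda$. Hence
\[
\log P_s(\omega)=\log P_0(\omega)+\sum_{t=1}^T\Big(s\lambda_tv(f_t)-\log\E_{f\sim q_t}e^{s\lambda_tv(f)}\Big).
\]
By Fact~\ref{fact:hoeff}, the second derivative in $s$ is at least $-\sigma^2$. So the function
\[
\phi(s)=\log P_s(\omega)+\tfrac12\sigma^2s(s+1)
\]
is convex. If $P_0(\omega)>e^\eps P_{-1}(\omega)$, then $\phi(0)-\phi(-1)>\eps$, and convexity gives $\phi(r)-\phi(0)\ge r\eps$. This means that
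\[
P_0(\omega)\le e^{-r\eps+\sigma^2r(r+1)/2}P_r(\omega)\le e^{-r\eps/2}P_r(\omega)=\delta P_r(\omega).
\]
In either case, $P_0(\omega)\le e^\eps P_{-1}(\omega)+\delta P_r(\omega)$. The output $G$ is determined by $\omega$ and $\vec w$. Summing over the runs whose output lies in a given event proves the lemma, since $P_r$ has total mass one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $L,p\ge1$, we have $m\le10L/\alpha$ and $T\le257pL/\alpha^2$. Also $8L/\alpha\le\lambda\le257L/(32\alpha)$. Thus $2\lambda\sqrt T\le258\sqrt p\,L^{3/2}/\alpha^2$. As $\eps+2\log(1/\delta)\le2\log(2/\delta)$ and $258\sqrt2<400$, privacy follows from Lemma~\ref{lem:priv}.

For accuracy, we first count. The estimate after Fact~\ref{fact:sauer}, with $\theta=\alpha/80$ and $k=2m$, gives
\[
K^2\le(80/\alpha)^{2d}e^{L/2}=\beta e^L/7.
\]
There are at most $K$ representative queries, so $|F|\le2K$. The points of $Z$ give distinct labelings of these representatives, so Fact~\ref{fact:sauer} for the dual class gives $|Z|^{1/p}\le K+1\le2K$.

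We now pass from $h(\bD)$ to $\tlh(\bD)$, then to $\tlh(\vec x)$, and then to $\tlh(\vec z)=G(h)$:
\begin{alignat*}{2}
\Pr\big[\exists h:\ |h(\bD)-\tlh(\bD)|>\alpha/2\big]&\le K^2(1+\alpha/8)^{-m}&&\le K^2e^{-L},\\
\Pr\big[\exists h:\ |\tlh(\bD)-\tlh(\vec x)|>\alpha/4\big]&\le2Ke^{-n\alpha^2/32}&&\le2K^2e^{-L},\\
\Pr\big[\exists h:\ |\tlh(\vec x)-\tlh(\vec z)|>\alpha/4\big]&\le4K^2e^{4\eta\lambda-\lambda\alpha/4}&&\le4K^2e^{-L}.
\end{alignat*}
The first line is Lemma~\ref{lem:pub}, together with $\log(1+\alpha/8)\ge\alpha/9$. The second is \eqref{eq:hoeff} and a union bound over $F=-F$, which is independent of $\vec x$; here we use $n\ge32L/\alpha^2$. The third is Lemma~\ref{lem:acc} and Markov's inequality, with $4\eta=\alpha/8$ and $\lambda\ge8L/\alpha$. The three probabilities sum to at most $7K^2e^{-L}\le\beta$. Outside these events, $|G(h)-h(\bD)|\le\alpha$ for every $h\in\cH$.
\end{proof}

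\end{document}
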